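# Optimal Roundoff Error Constants Are Uncomputable, Even for Sums of Positive Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roundoff analysis of a polynomial program yields bounds of the form $C\varepsilon$, where $\varepsilon$ is the unit roundoff. Within the multiplicative rounding model, the best constant $C$ can be enclosed in arbitrarily small intervals. We prove that this is impossible for the errors that floating-point arithmetic actually commits.

The obstruction already occurs for the left-to-right summation of positive monomials of degree at most two, with inputs in $[1,2]$ and IEEE rounding to nearest. We characterize the optimal constants of such sums: modulo integers, they are exactly the upper limits of computable sequences of rationals. In particular, there is one sum whose constant is the limit of no computable hierarchy of lower bounds and of no computable hierarchy of upper bounds.

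Deciding whether a valid error bound is asymptotically optimal is $\Pi^0_2$-complete. For one fixed sum, computing the largest error from the precision and the input box is NP-hard. For programs with subtraction, the constant cannot be approximated within any factor.

## 1. INTRODUCTION

The basic question about the floating-point implementation of a polynomial is how large its error can be on a box of inputs. The usual approach multiplies each intermediate result by a factor $1+e_j$, with $|e_j|\le\varepsilon$, and treats the $e_j$ as free variables. To first order, the largest error in this model is $\varepsilon$ times a constant that does not depend on the precision.

Upper bounds on this constant come from global optimization, as in FPTaylor [Solovyev et al. 2015], or from semidefinite programming, as in Real2Float [Magron et al. 2017]. Magron [2016] adds hierarchies of lower bounds, in order to enclose the constant in shrinking intervals. These lower bounds concern the model. In an execution the $e_j$ are determined by the inputs, and the errors found by testing [Chiang et al. 2014] are often much smaller.

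The present study asks whether the *true* constant can be enclosed in the same way. For individual algorithms, finding this constant is a well-established activity; see the survey of Boldo et al. [2023]. One proves an upper bound and then exhibits inputs, parametrized by the precision, that attain it asymptotically. The constant $\sqrt5$ for the relative error of complex multiplication [Brent et al. 2007] is the classical example. Both halves of this task have been partly automated. Jeannerod et al. [2016] check parametrized worst cases symbolically. Muller and Salvy [2024] derive upper bounds by computer algebra, and observe that the largest errors often depend on bit patterns present only at some precisions.

Known negative results rely on features that simple formulas lack. Lefaucheux et al. [2023] prove that reachability is undecidable for linear floating-point loops, using unboundedly many iterations and negative coefficients. It is also folklore that Hilbert's tenth problem can be expressed with exact integer operations and equality tests at unbounded word size. To our knowledge, no such obstruction was known for a fixed expression without branches or cancellation.

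**Contributions.** We consider sums of terms $2^k$, $2^kx_i$ and $2^kx_ix_j$, accumulated from left to right on $[1,2]^n$. Their analysis in the multiplicative model is trivial. For their true errors we prove the following.

- Every bounded Diophantine maximization problem is solved *exactly* by the largest error of such a sum (Theorem 3.7).
- Modulo integers, the optimal constants are exactly the upper limits of computable rational sequences (Theorem 4.3). For instance, one sum has largest error $(A+\Omega+o(1))\varepsilon$, where $A$ is an integer and $\Omega$ is Chaitin's halting probability.
- For one fixed sum, neither lower nor upper bounds can converge effectively to the constant (Corollary 4.4). Validity and optimality of error bounds are undecidable, and the problem at a given precision is NP-hard (Corollaries 4.5 and 4.6).

The main difficulty is that these programs are monotone and cannot test anything. The constraints have to be imposed by the maximization itself: an input that violates one of them must lose a definite amount of error. We obtain linear constraints from the order in which a sum crosses powers of two, and multiplicative constraints from pairs of ties.

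Section 2 states the problem and recalls the number theory that we use. Section 3 constructs the sums, and Section 4 draws the consequences. The appendix treats programs with subtraction.

## 2. FLOATING-POINT ARITHMETIC AND DIOPHANTINE SYSTEMS

### 2.1 Rounding and Problem Statement

Let $\mathbb F_p$ be the set of binary floating-point numbers of precision $p$, with unbounded exponents. Operations are rounded to nearest, with ties to even. We put
$$\varepsilon:=2^{-p},\qquad \eta:=2\varepsilon,\qquad N:=1/\eta=2^{p-1}.$$

**Semantics.** A *program* $f$ is an expression built from variables and integer constants with $+,-,\times$. Its computed value is $\hat f(\mathbf x)$. A *positive quadratic sum* is a program
$$f=(\cdots((t_1+t_2)+t_3)\cdots)+t_l$$
in which each term is $2^k$, $2^kx_i$ or $2^kx_ix_j$, with $k\in\mathbb N$. Monomials may be repeated. Scaling by $2^k$ is exact, and each product is rounded before it is added.

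**The optimal constant.** For a box $\mathbf X$, equal to $[1,2]^n$ unless stated otherwise, define
$$r_p(f):=\max_{\mathbf x\in\mathbf X\cap\mathbb F_p^n}|\hat f(\mathbf x)-f(\mathbf x)|,\qquad C(f):=\limsup_{p\to\infty}\frac{r_p(f)}{\varepsilon}.$$
Thus $C(f)$ is the least constant for which $r_p(f)\le(C+o(1))\varepsilon$.

*Example 2.1.* For a positive quadratic sum, the multiplicative model attains its maximum when all $x_i=2$ and all $e_j=\varepsilon$. For $f=x+1$ it gives $3\varepsilon$, whereas $C(f)=2$.

**Errors in integer units.** In Section 3, an *error* is a computed value minus an exact value, measured in units of $\eta$. Let $h$ be a power of two. The floating-point numbers in the *binade* $[h,2h]$ are the multiples of $h\eta$. We call the multiples of $2h\eta$ *even*.

Rounding $v\in[h,2h]$ has error $e_h(Nv)$, where $t+e_h(t)$ is the multiple of $h$ nearest to $t$, with ties going to multiples of $2h$. The function $e_h$ is odd and $2h$-periodic, and it is $h$-periodic away from ties. For $\tau=\pm1$,
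$$|e_h|\le h/2,\qquad e_h(t)=\tau h/2\iff t\equiv-\tau h/2\pmod{2h}.\tag{1}$$

### 2.2 Existing Results on Diophantine Equations

Write $\exp_r$ and $\log_{(r)}$ for the $r$-fold iterates of $t\mapsto2^t$ and $\log_2$. Besides the unsolvability of Hilbert's tenth problem [Davis 1973], we use four facts.

**(F1)** [Adleman and Manders 1976; see also Gaifman and Dimitracopoulos 1982]. For every polynomial-time relation $T$ on natural numbers, there are an integer polynomial $\Phi$ and $r\ge1$ with the following property. The relation $T(\mathbf a)$ holds if and only if $\Phi(\mathbf a,\mathbf z)=0$ has a solution in natural numbers, and then it has one with $\max\mathbf z\le\exp_r(\max\mathbf a)$.

**(F2)** [Davis 1973]. For $\beta\ge2$, the positive values of $w$ solving $v^2-(\beta^2-1)w^2=1$ form a sequence $\psi_1=1<\psi_2<\cdots$. It satisfies $(2\beta-1)\psi_i\le\psi_{i+1}\le2\beta\psi_i$ and $\psi_i\equiv i\pmod{\beta-1}$.

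**(F3)** [Silverman 2009, Ch. VIII; Garcia-Fritz et al. 2023, §4.1]. The rational points of $Y^2=X^3+2$ form an infinite cyclic group generated by $P=(-1,1)$. If a point $S$ has abscissa $a/b$ in lowest terms, put $\mathrm{ht}(S):=\max(|a|,|b|)$. Then $\log\mathrm{ht}(jP)=\lambda j^2+O(1)$ for some $\lambda>0$.

**(F4)** [Manders and Adleman 1978]. Given positive integers $a,b,c$ in binary, deciding whether $ay^2+by'=c$ has a solution in natural numbers is NP-complete.

**Bounded systems.** A *bounded system* $\Sigma$ has unknowns $y_1,\dots,y_m$ and a parameter $\nu$. It consists of finitely many equations $y_iy_j=y_k$, and of affine equations and inequalities in $(\mathbf y,\nu)$ with integer coefficients. Its *solutions at $\nu$* are taken in $\{0,\dots,\nu\}^m$. When there is one, $\mathrm{opt}(\nu)$ denotes the largest value of $y_1/\nu$.

## 3. A TRANSFER FROM BOUNDED SYSTEMS TO ROUNDOFF ERRORS

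Throughout this section we use
$$\kappa:=2^{14},\quad K:=2\kappa,\quad M:=4\kappa,\quad\gamma:=1/\kappa,\quad Q:=N/K,\quad G:=Q/M=2^{p-32}.$$
All statements hold for $p$ above a threshold that is computable from the finitely many constants involved. In particular, for each constant term $c$, the integer $Nc$ is divisible by every fixed power of two that occurs.

### 3.1 Blocks and Their Assembly

A *block* $B=(a;t_1,\dots,t_l)$ consists of a dyadic *center* $a\ge3$ and a list of terms. The coefficients of the terms may now also be negative powers of two. Each block is assigned a dyadic *level* $\ell_B$.

A *start* is a number $\sigma\in\mathbb F_p$ with $|\sigma-a|\le1/16$. It is *admissible* if it is even and $|\sigma-a|\le1/64$. We write $\mathrm{err}_B(\mathbf x,\sigma)$ for the total error made when the terms are added successively to $\sigma$, including the errors of products.

We require that $[a-\frac18,a+\frac18]$ lie in the interior of a binade. We also require that the final values, over all inputs and starts, lie in a fixed compact interval in the interior of a binade. All blocks below meet these requirements.

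A *stage* is a finite list of blocks. Let $\tau=\pm1$. A stage *$\tau$-forces* a property $\mathcal P'$ of $\mathbf x$, *given* a property $\mathcal P$, if the following hold for all $\mathbf x$ satisfying $\mathcal P$ and all starts $\sigma_B$:

1. $\tau\,\mathrm{err}_B(\mathbf x,\sigma_B)\le\ell_B$ for each of its blocks $B$.
2. If $\tau\,\mathrm{err}_B(\mathbf x,\sigma_B)>\ell_B-\gamma$ for all of its blocks, then $\mathbf x$ satisfies $\mathcal P'$.

A sequence of stages $\tau$-forces a conjunction of properties if each stage $\tau$-forces its property given the preceding ones. We omit $\tau$ when $\tau=1$. Finally, $\mathbf x$ *passes* $B$ if $\mathrm{err}_B(\mathbf x,\sigma)=\ell_B$ for some admissible $\sigma$.

**Lemma 3.1.** *Suppose that a sequence of stages forces $\mathcal P$, and that an initial part of it $(-1)$-forces a contradiction. Let $\mathrm{err}_0(\mathbf x)$ be the error of $x_1x_2+8$. One can construct an integer $A_0$ and a positive quadratic sum $f(\mathbf x,\mathbf u)$ whose error $E$ satisfies:*

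*(a) $E\ge-A_0+1$ for all inputs.*

*(b) $E\le A_0+\mathrm{err}_0(\mathbf x)$ if $\mathcal P$ holds, and $E\le A_0-1$ otherwise.*

*(c) If $\mathbf x$ passes all blocks, then $E=A_0+\mathrm{err}_0(\mathbf x)$ for some $\mathbf u$.*

*Proof.* Number the blocks $B_1,\dots,B_m$, stage by stage. The sum $f$ begins with $x_1x_2+8$ and continues with $B_m,\dots,B_1$, in this reverse order. The terms of $B_i$ are multiplied by a large power of two $W_i$, and are preceded by a padding that we now describe.

Suppose that the sum computed so far always lies in $[h+1,2h-3]$, with $h$ a power of two. This holds initially with $h=8$. It holds again after a block whose weight is large enough. Let the next block have center $a$ and weight $W\ge256h$, and let $[H,2H]$ be the binade containing $Wa$. Take two new variables $u,u'$ and append:

- the term $u$;
- the powers of two in the binary expansion of $W(a-\frac3{32})$, in decreasing order, the first being $H$;
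- the term $Wu'/16$.

The first addition has error at most $h/2$ in absolute value. The additions of $H$ and of $Wu'/16$ have errors at most $H/2$ in absolute value. The others are exact. The result is $W\sigma$ for some start $\sigma$.

Moreover, every admissible $\sigma$ can be reached with total padding error exactly $H+h/2$. First choose $u$ so that the exact result $s$ of the first addition satisfies $Ns\equiv-(H+h)/2\pmod{2H}$. By (1), the first two errors are $h/2$ and $H/2$. As $u'$ varies, the exact result of the last addition covers all multiples of $W\eta/16$ in $[W(a-\frac1{50}),W(a+\frac1{50})]$. Make it equal to $W\sigma-H\eta/2$. Since $\sigma$ is even, it is rounded up to $W\sigma$.

Rounding commutes with scaling by powers of two, so
$$E=\mathrm{err}_0(\mathbf x)+(\text{padding errors})+\sum_iW_i\,\mathrm{err}_{B_i}(\mathbf x,\sigma_i).$$
Let $A_0$ be the sum of all the numbers $H+h/2$ and $W_i\ell_{B_i}$. For large weights, $A_0$ and all coefficients of $f$ are integers. This proves (c) and the first half of (b).

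Let $\Gamma$, independent of $p$, bound $|\mathrm{err}_0|$ and every $|\mathrm{err}_{B_i}|+|\ell_{B_i}|$. Choose $W_m,\dots,W_1$ successively so that also
$$\gamma W_i\ge1+\Gamma(1+W_{i+1}+\dots+W_m).$$
Fix $\tau$, and suppose that $\mathbf x$ violates one of the $\tau$-forced properties. In the first stage where this happens, some block $B_i$ has $\tau\,\mathrm{err}_{B_i}\le\ell_{B_i}-\gamma$. All blocks $B_j$ with $j<i$ have $\tau\,\mathrm{err}_{B_j}\le\ell_{B_j}$. Hence
$$\tau E\le A_0-\gamma W_i+\Gamma(1+W_{i+1}+\dots+W_m)\le A_0-1.$$
For $\tau=1$ this completes (b). For $\tau=-1$ every input violates some property, which gives (a). ∎

### 3.2 Congruences

We reserve one input $d$ and write $\delta$ for the small term $d/\kappa$.

**Lemma 3.2.** *The block $(3;\delta,\delta)$ of level $2$ and the block $(24;\delta)$ of level $5$, taken as two successive stages, $\tau$-force*
$$N\delta\equiv-5\tau\pmod{16}.\tag{2}$$
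*An input satisfying (2) with $\tau=1$ passes both blocks.*

*Proof.* Both errors in the first block are multiples of $\gamma$ of absolute value at most $1$. If $\tau\,\mathrm{err}>2-\gamma$, both equal $\tau$. The first result is then even, and (1) applied to the second addition gives $\tau N\delta\equiv3\pmod4$.

For $\tau N\delta\equiv3,7,11,15\pmod{16}$, the second block has $\tau\,\mathrm{err}=-3,-7,5,1$ respectively. This forces (2). Conversely, under (2) with $\tau=1$, every even start attains the level in each block. ∎

From now on we assume (2), with the sign $\tau$ under consideration. Suppose that a floating-point number $s$ and its sum with a term both lie in $[h,2h]$. Then (2) gives the following table.

| Term | Error | Effect |
|---|---|---|
| $h\delta/8$ | $-3\tau h/8$ | |
| $h\delta/4$ | $\tau h/4$ | $Ns$ changes by $-\tau h$ modulo $4h$ |
| $h\delta/2$ | $\tau h/2$ if $s$ is even, $-\tau h/2$ otherwise | the result is even |

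Call $v\in[1,2]$ *round* if $Nv$ is a multiple of $K$. Its *code* is the integer $[v]:=Q(v-1)\in\{0,\dots,Q\}$.

**Lemma 3.3.** *For a variable $v$, the block*
$$\mathtt{round}(v):=\bigl(2\kappa-\tfrac{13}8;\ d/2,\ d/4,\ v\bigr)$$
*of level $7\kappa/4$ $\tau$-forces $v$ to be round. For $\tau=1$, every round $v$ passes it.*

*Proof.* After two additions the sum lies in $[2\kappa-\frac{15}{16},2\kappa-\frac1{16}]$, up to $O(\eta)$. So the first two results lie in $[\kappa,2\kappa]$ and the third lies in $[2\kappa,4\kappa]$.

By the table with $h=\kappa$, the first error is $\pm\kappa/2$ and the second is $\tau\kappa/4$. The second result $s$ is an odd multiple of $\kappa\eta$. The third error is an integer of absolute value at most $\kappa$. It equals $\tau\kappa$ exactly when $Ns+Nv\equiv-\tau\kappa\pmod{4\kappa}$, and this implies $2\kappa\mid Nv$.

Conversely, let $\tau=1$ and let $v$ be round. An even start makes the first error equal to $\kappa/2$. One of any two consecutive even starts also satisfies the last congruence. ∎

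### 3.3 Linear Constraints

The next lemma detects on which side of a power of two the sum lies. For $h\in\{4,8\}$, put $c:=h/2$ and $q:=h\delta/4$. We use the same four terms in two orders:
$$\mathtt{above}_h:=(q,\ c,\ 4q,\ c),\qquad\mathtt{below}_h:=(c,\ q,\ c,\ 4q).$$

**Lemma 3.4.** *Add one of these lists to $s\in\mathbb F_p$, where $|s-3h/2|\le h/8$. Put $w:=s+c+q+\tau h\eta/4$. The error is an integer and satisfies $\tau\,\mathrm{err}\le9h/4$. Equality implies $w>2h$ for $\mathtt{above}_h$, and $w<2h$ for $\mathtt{below}_h$.*

*Conversely, for $\tau=1$, equality holds if $w$ lies on the stated side and $Ns\equiv0\pmod{4h}$.*

*Proof.* All operands are multiples of $\eta$, so the errors are integers. In the following estimates each error is multiplied by $\tau$.

In $\mathtt{above}_h$ the first error is $h/4$, and the exact result of the second addition is $w$, a multiple of $h\eta$.

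- If $w>2h$, the second and third errors are at most $h$, and the last addition is exact.
- If $w\le2h$, the second addition is exact. Since $4q$ is a multiple of $h\eta$, at most one of the last two additions is inexact. The total is then at most $5h/4$.

In $\mathtt{below}_h$ the last error is at most $h$. For the first three there are three cases.

- If $s+c\ge2h$, they are at most $h$, $-3h/4$ and $0$.
- If $s+c<2h\le s+c+q$, they are at most $0$, $h$ and $0$.
- If $s+c+q<2h$, the first two are $0$ and $h/4$, with result $w\le2h$. The third is at most $h$, and it vanishes if $w=2h$.

This proves the bound and the necessary conditions for equality.

For the converse, the table gives $Nw\equiv-h\pmod{4h}$. In either list, adding $q$ has error $h/4$. The next addition ends above $2h$ and has error $h$ by (1). Its result is even, so the following addition of $4q$ also has error $h$. The remaining addition is exact. ∎

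An *atom* is a variable, one of the constants $1$ and $2$, or a product of two variables. We only use atoms whose computed value is already known to be round, and products whose own error is already known to be $1/2$. The code of an atom is the code of its computed value.

For atoms $v,v'$, round variables $z,z'$ and an integer $0\le b\le16$, let $L$ be the list
$$1,\quad\tfrac14,\quad\tfrac z2,\quad\tfrac{32z'}K,\quad\tfrac{256v}K,\quad\tfrac{256v'}K,\quad\underbrace{\delta,\dots,\delta}_{8b},\quad\underbrace{2\delta,\dots,2\delta}_{64-4b}.$$
Define two blocks
$$\mathtt{less}(v,v',b):=(6;\mathtt{above}_4,L,\mathtt{below}_8),\qquad\mathtt{greater}(v,v',b):=(6;\mathtt{below}_4,L,\mathtt{above}_8).$$
Their level is $155-32b$, increased by $128/K$ for each product among $v,v'$.

**Lemma 3.5.** *Let $j\in\{-1,0,1\}$. Consider the stage made of $\mathtt{less}(v_1,v_2,8j+8)$ and $\mathtt{greater}(v_3,v_4,4)$, with the same $z,z'$. It forces*
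$$[v_1]+[v_2]\le[v_3]+[v_4]+j.\tag{3}$$
*If (3) holds, both blocks are passed for suitable round $z,z'$. If all $v_i$ are the constant $1$ and $j=0$, the stage $(-1)$-forces a contradiction.*

*Proof.* Consider one of the two blocks. The sum is within $0.1$ of $10$ before $L$, and within $0.5$ of $12$ after $L$. So $L$ is added inside $[8,16]$, and Lemma 3.4 applies at both ends.

The first six terms of $L$ have computed values in $32\eta\mathbb Z$ and are added exactly. By the table, the remaining terms have total error $\tau(128-32b)$. The two ends contribute at most $9$ and $18$ to $\tau\,\mathrm{err}$. Hence the level is an upper bound, and coming within less than $\gamma$ of it requires equality in Lemma 3.4 at both ends.

Let $w_1,w_2$ be the two numbers $w$ of that lemma. Equality at the first end gives
$$(w_2-16)-(w_1-8)=\Delta:=\frac z2+\frac{32z'}K-\frac34+\frac{256(\hat v+\hat v')}K+134\delta+\tau(138-32b)\eta,$$
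which does not depend on the start. Thus $\mathtt{less}$ requires $\Delta<0$, and $\mathtt{greater}$ requires $\Delta>0$. For the two blocks of the stage,
$$N(\Delta_{\mathtt{greater}}-\Delta_{\mathtt{less}})=256\bigl([v_3]+[v_4]-[v_1]-[v_2]\bigr)+\tau(256j+128).\tag{4}$$
This number must be positive. For $\tau=1$, its positivity is equivalent to (3). In the last case of the statement, with $\tau=-1$, it equals $-128$, a contradiction.

Now let $\tau=1$ and assume (3), so that (4) is at least $128$. For round $z,z'$, the number $z/2+32z'/K$ takes every value in $32\eta\mathbb Z\cap[0.6,0.9]$. Also $256(\hat v_1+\hat v_2)/K+134\delta<0.05$. We can therefore arrange that
$$-64\eta\le\Delta_{\mathtt{less}}<-32\eta,\qquad\text{and so}\qquad\Delta_{\mathtt{greater}}\ge64\eta.$$

In either block, consider starts $\sigma$ with $16\mid N\sigma$ for which $w_1$ lies on the required side of $8$. They give equality at the first end. The sum $s$ reached after $L$ satisfies
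$$Ns\equiv N\sigma+5N\delta+9\pmod{32},$$
and $5N\delta+9\equiv0\pmod{16}$. Hence $32\mid Ns$ for one class of $N\sigma$ modulo $32$. In that class, choose $\sigma$ with $|w_1-8|\le32\eta$. This start is admissible, and $w_2-16$ has the sign of $\Delta$. Lemma 3.4 then gives equality at the second end. ∎

The constants $1$ and $2$ have codes $0$ and $Q$. Pairs of inequalities (3) therefore express the equations $\xi+\xi'=\xi''$, $\xi=1$ and $\xi=Q$ between codes. Each inequality gets its own variables $z,z'$.

By introducing round variables for partial sums, we can now *impose* any affine equation or inequality between codes and $Q$, written with natural coefficients on both sides. The resulting stages force the relation. They can be passed whenever the relation holds and both sides are at most $Q$.

### 3.4 Products

Let $x,y$ be round, with codes $\xi,\chi$. Then
$$t:=Nxy=K(Q+\xi+\chi)+\frac{\xi\chi}{2G}.\tag{5}$$
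The error of one product can approach $1/2$ without reaching it. We obtain a gap by pairing it with a second product that moves in the opposite direction.

**Lemma 3.6.** *Let $x,y,x'$ be round, with codes satisfying $6\xi+2\xi'=Q$ and $4\chi\le Q$. Consider the stage made of $\mathtt{round}(xy)$, of level $7\kappa/4+1/2$, and $(\frac72;x'y)$, of level $5/2$. It forces*
$$\xi\chi=G(M\omega-1)\quad\text{for some integer }\omega.\tag{6}$$
*If (6) holds, both blocks are passed. The product $xy$ then has error $1/2$, and its computed value is round with code $\xi+\chi+\omega$.*

*Proof.* Both products lie in $[1,2)$. Put $t':=Nx'y$. Since $3x+x'=9/2$, the number $3t+t'=9Ny/2$ is a multiple of $8$. Consequently $3e_1(t)+e_1(t')$ is an integer.

The additions contribute at most $7\kappa/4$ to the first block and at most $2$ to the second. So both levels are upper bounds. If both blocks come within less than $\gamma$ of their levels, then $e_1(t)$ and $e_1(t')$ exceed $\frac12-\gamma$. The integer above must then equal $2$, and so $e_1(t)=\frac12$.

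The proof of Lemma 3.3 also shows that the computed value of $xy$ is round. Hence $t\equiv-\frac12\pmod K$, which is (6) by (5).

Conversely, (6) gives $t+\frac12=K(Q+\xi+\chi+\omega)$. This proves the last assertion, and the first block is passed as in Lemma 3.3. Moreover $t'\equiv\frac32\pmod8$. An even start with $N\sigma\equiv4\pmod8$ gives the second block error $\frac12+2$. ∎

Let $\mathrm{Mul}(\xi,\chi,\zeta)$ denote the following sequence of stages. First impose $6\xi+2\xi'=Q$ and $4\chi\le Q$. Then apply Lemma 3.6. Finally impose $[xy]=\xi+\chi+\omega$ and $M\omega=\zeta+1$. Here $\xi'$ and $\omega$ are codes of new variables.

These stages force $\xi\chi=G\zeta$. They can be passed whenever
$$\xi\chi=G\zeta,\qquad\zeta\equiv-1\pmod M,\qquad\xi,\chi\le Q/6,\qquad\zeta<Q.\tag{7}$$

**Theorem 3.7.** *From a bounded system $\Sigma$ one can compute a positive quadratic sum $f$ and integers $A,p_0$ with the following property. For $p\ge p_0$ and $\nu:=2^{\lfloor p/2\rfloor-32}$,*
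$$r_p(f)=\bigl(A+\mathrm{opt}(\nu)\bigr)\varepsilon\quad\text{if }\Sigma\text{ has a solution at }\nu,\qquad r_p(f)\le(A-1)\varepsilon\quad\text{otherwise.}$$
*Each unknown $y_i$ is the code of one input. The conclusion remains valid if some $y_i$ are given prescribed values in $\{0,\dots,\nu\}$, and the corresponding intervals are reduced to the points $1+y_i/Q$.*

*Proof.* Begin with the stages of Lemma 3.2. Apply Lemma 3.3 to every other variable used below, including the auxiliary ones. Then insert the stage of Lemma 3.5 with all $v_i=1$ and $j=0$. This initial part $(-1)$-forces a contradiction, and it can be passed.

Introduce codes $g,R,R',\nu$ and impose
$$Mg=Q,\qquad R\le R'\le2R,\qquad M\nu=R,\qquad\mathrm{Mul}\bigl(R,(M-1)R',M-1\bigr).$$
Affine arguments of $\mathrm{Mul}$ stand for new codes constrained to equal them. These conditions force $RR'=g=G$, so $R$ and $R'$ are powers of two. Hence $R=2^{\lfloor p/2\rfloor-16}$, and $\nu$ has the stated value.

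Introduce a code for each $y_i$. Impose $y_i\le\nu$ and the affine constraints of $\Sigma$. For each equation $y_iy_j=y_k$, put $a:=My_i+M-1$ and $b:=My_j+1$. With new codes $\xi,\chi,\zeta$, append
$$\mathrm{Mul}(\xi,R',a),\qquad\mathrm{Mul}\bigl((M-1)R,\chi,(M-1)b\bigr),\qquad\mathrm{Mul}(\xi,\chi,\zeta).$$
They force $\xi=Ra$, $\chi=R'b$ and $\zeta=ab$. Imposing
$$\zeta=M^2y_k+My_i+M(M-1)y_j+M-1$$
then forces $y_iy_j=y_k$. So the stages force $\mathbf y$ to be a solution at $\nu$.

Conversely, start from a solution at $\nu$. Then $a,b\le2R$, so $Ra$, $R'b$ and $ab$ are at most $4G$. The other arguments of $\mathrm{Mul}$, and both sides of the affine constraints of $\Sigma$, are $O(\sqrt Q)$. Every third argument of $\mathrm{Mul}$ is $-1$ modulo $M$. Thus (7) holds each time, and the solution extends to an input that passes all blocks.

Finally, take two more round variables and impose $[x_1]+My_1=M\nu$ and $[x_2]=R'$. By (5), $Nx_1x_2$ exceeds a multiple of $K$ by
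$$\frac{M(\nu-y_1)R'}{2G}=\frac12\Bigl(1-\frac{y_1}\nu\Bigr)\in\Bigl[0,\frac12\Bigr].$$
The product is therefore rounded down to a round number, and adding $8$ is exact. Hence $\mathrm{err}_0=(y_1/\nu-1)/2$.

Apply Lemma 3.1. If there is no solution, then $|E|\le A_0-1$ everywhere. Otherwise
$$\max|E|=A_0+\frac{\mathrm{opt}(\nu)-1}2.$$
Since $\eta=2\varepsilon$, the theorem holds with $A:=2A_0-1$. Lemma 3.1 is pointwise in $\mathbf x$, so the same argument covers prescribed values. ∎

**Computational considerations.** The weights grow at least geometrically with the number of blocks. Hence $A$ and $p_0$ are very large, and the relative gap $1/A$ is very small. However, $f$ and its box do not depend on $p$. All intermediate values stay in one fixed interval $[1,\text{const}]$, so neither underflow nor a growing exponent range plays any role.

## 4. UNCOMPUTABILITY RESULTS AND DISCUSSION

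### 4.1 Characterization of the Optimal Constants

A solution of a Diophantine equation remains available at all larger precisions. Hilbert's tenth problem thus rules out converging upper bounds, but it does not directly rule out converging lower bounds. For those, we need solutions that expire as $p$ grows.

The next lemma provides a slowly growing clock. Its method is not ours. Heights of consecutive multiples of a point are compared by Garcia-Fritz et al. [2023], and height quotients appear in the recent proof of the single-fold conjecture [OpenAI 2026; Cantone and Omodeo 2026]. We prove the quantitative form that we need.

**Lemma 4.1.** *There are an integer polynomial $\Lambda(m,k,\mathbf z)$ and an integer $c\ge1$ with the following property. For all large $m$, the equation $\Lambda=0$ has a solution in natural numbers at most $m^c$, and every solution in natural numbers satisfies*
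$$c^{-1}\sqrt{\log m}\le k\le c\sqrt{\log m}.$$

*Proof.* We require affine rational points $S\ne\pm P$ and $S'=S+P$ on the curve of (F3), and positive integers $\beta,v,w$, such that
$$\mathrm{ht}(S)\le m<\mathrm{ht}(S'),\qquad\beta=\lceil\mathrm{ht}(S')/\mathrm{ht}(S)\rceil,$$
$$v^2-(\beta^2-1)w^2=1,\qquad w\le m<2\beta w,\qquad k=w\bmod(\beta-1).$$
Write the coordinates as fractions, certify lowest terms by Bézout identities, and use the chord law for $S+P$. Slack variables, products and sums of squares then turn the conditions into one polynomial equation. The extra unknowns can be chosen polynomially bounded in the quantities displayed.

Let $m$ be large and write $S=jP$. Since $\mathrm{ht}(S')>m$, the integer $|j|$ is large. Since $\mathrm{ht}(S')>\mathrm{ht}(S)$, (F3) gives $j>0$. It follows that
$$j\asymp\sqrt{\log m},\qquad\log\beta=2\lambda j+O(1)\asymp\sqrt{\log m}.$$
By (F2), $w=\psi_i$ with $(2\beta-1)^{i-1}\le m<(2\beta)^i$. Thus $i\asymp\sqrt{\log m}$. In particular $i<\beta-1$, and the congruence in (F2) gives $k=i$.

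For existence, take the largest $j$ with $\mathrm{ht}(jP)\le m$, and then the largest $i$ with $\psi_i\le m$. We have $\mathrm{ht}(S')\le m^2$ for large $m$, so all unknowns are polynomially bounded in $m$. ∎

**Proposition 4.2.** *From a machine that prints an infinite sequence of rationals $\alpha_i\in[0,1]$, one can compute a bounded system that is solvable at every large $\nu$ and satisfies*
$$\liminf\alpha_i\le\liminf\mathrm{opt}(\nu)\le\limsup\mathrm{opt}(\nu)=\limsup\alpha_i,$$
*as $\nu\to\infty$ through powers of two.*

*Proof.* Let $T(e,k,a,b)$ state that $a/b$ is the last fraction printed, in binary, by machine $e$ within $\log_2k$ steps. This relation is decidable in polynomial time, and it implies $a,b\le k$. Take $\Phi$ and $r$ from (F1).

Fix $e$ to be the given machine, and let $\alpha'_k$ be this last fraction. The sequence $(\alpha'_k)$ runs through $(\alpha_i)$ with finite repetitions, so it has the same lower and upper limits. Consider the conditions
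$$k_0^D\le\nu\le2^Dk_0^D,\qquad\Lambda(k_{i-1},k_i,\mathbf z_i)=0\quad(1\le i\le r+1),\qquad k\ge k_{r+1},$$
$$\Phi(e,k,a,b,\mathbf z)=0,\qquad y_1=aj,\qquad bj\le\nu,$$
where $D:=2c\max(\deg\Lambda,\deg\Phi)$. They become a bounded system once each monomial is built up with new unknowns.

By Lemma 4.1, the numbers $k_0,\dots,k_{r+1}$, and therefore $k$, tend to infinity with $\nu$, uniformly over all solutions. Every solution has $y_1/\nu\le a/b=\alpha'_k$. Hence $\limsup\mathrm{opt}(\nu)\le\limsup\alpha_i$.

Conversely, let $\nu$ be large and take $k_0:=\lfloor\nu^{1/D}\rfloor$. Lemma 4.1 provides $k_i\le\log_2k_{i-1}$, with witnesses at most $k_0^c$. Let $k$ be any integer with
$$\log_{(r+1)}k_0\le k\le\log_{(r)}k_0.$$
By (F1), the equation $\Phi=0$ has witnesses at most $\exp_r(k)\le k_0$. All monomials of $\Lambda$ and $\Phi$ are then at most $\nu$. Taking $j:=\lfloor\nu/b\rfloor$ gives a solution with
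$$y_1/\nu\ge\alpha'_k-k_0/\nu=\alpha'_k-o(1).$$

Such a $k$ exists for every large $\nu$. This proves solvability and the first inequality. Also, every large $k$ occurs, namely for the power of two $\nu=\exp_r(k)^D$. Hence $\limsup\mathrm{opt}(\nu)\ge\limsup\alpha_i$. ∎

We can now prove the main result.

**Theorem 4.3.** *For $\alpha\in[0,1]$, the following are equivalent.*

*(i) $\alpha$ is the upper limit of a computable sequence of rationals.*

*(ii) $C(f)=A+\alpha$ for some positive quadratic sum $f$ and some integer $A$.*

*Moreover, $\alpha$ is the limit of a computable sequence of rationals if and only if $f$ and $A$ can be chosen with $r_p(f)=(A+\alpha+o(1))\varepsilon$.*

*Proof.* The rational number $r_p(f)/\varepsilon-A$ is computable from $p$ by exhaustive search. So (ii) implies (i), and likewise for limits.

Conversely, truncate the given sequence to $[0,1]$, and apply Proposition 4.2 and then Theorem 3.7. As $p$ grows, $\nu$ runs through all large powers of two, so $C(f)=A+\alpha$. If the sequence converges, so does $\mathrm{opt}(\nu)$. ∎

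### 4.2 Consequences for Enclosures and Certificates

**Corollary 4.4.** *There is a positive quadratic sum $f$ for which $r_p(f)/\varepsilon$ converges, and $C(f)$ is neither the supremum nor the infimum of a computable sequence of rationals. Thus no computable hierarchy of lower bounds, and no computable hierarchy of upper bounds, converges to $C(f)$.*

*Proof.* By Theorem 4.3, it suffices to find a limit of a computable sequence in $[0,1]$ that is neither such a supremum nor such an infimum. These numbers are well known [Ambos-Spies et al. 2000], and we recall a construction.

Using the halting oracle, build nested closed intervals starting from $[0,1]$. At step $e$, ask whether machine $e$ ever prints a rational above the midpoint. Keep the left third if it does, and the right third otherwise. This excludes the supremum of its outputs. Exclude their infimum symmetrically. The common point is computable from the halting oracle, so it is the limit of a computable sequence by Shoenfield's limit lemma. ∎

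Recall that non-halting is $\Pi^0_1$-complete, and that printing infinitely often is $\Pi^0_2$-complete. The latter cannot be decided even with the halting oracle.

**Corollary 4.5.** *Given a positive quadratic sum $f$ and integers $B,p_0$, deciding whether $r_p(f)\le B\varepsilon$ for all $p\ge p_0$ is $\Pi^0_1$-complete. Under the promise that this bound is valid, deciding whether it is asymptotically optimal, that is, whether $C(f)=B$, is $\Pi^0_2$-complete.*

*Proof.* Membership in the two classes follows from the computability of $r_p(f)$.

For validity, write a Diophantine equation as a bounded system. It is solvable at all large $\nu$ if the equation is solvable, and at no $\nu$ otherwise. Apply Theorem 3.7 with $B:=A-1$.

For optimality, let $\alpha_i:=1$ if a given machine prints at step $i$, and $\alpha_i:=0$ otherwise. Apply Proposition 4.2 and Theorem 3.7 with $B:=A+1$. The bound is valid for $p\ge p_0$. We have $C(f)=B$ if the machine prints infinitely often, and $C(f)=B-1$ otherwise. ∎

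Consequently, every sound and mechanically checkable notion of optimality certificate misses some optimal bounds. This applies in particular to symbolic families of worst cases.

**Corollary 4.6.** *There are a fixed positive quadratic sum $f$ and an integer $A$ for which the following problem is NP-hard. Given $p$ in unary and a box in $[1,2]^n$ with endpoints in $\mathbb F_p$, distinguish $r_p(f)\ge A\varepsilon$ from $r_p(f)\le(A-1)\varepsilon$.*

*Proof.* Write the equation of (F4) as one bounded system in which $a,b,c$ are unknowns. Every monomial in a solution is at most $c$. Given an instance, take the least $p\ge p_0$ with $\nu\ge\max(a,b,c)$, which is linear in the size of the instance. Then prescribe $a,b,c$ as in Theorem 3.7. ∎

For positive sums, these results concern a small relative gap. With subtraction the gap is total.

**Theorem 4.7.** *For programs $g$ on $[1,2]^n$, it is $\Pi^0_2$-hard to distinguish $C(g)=4$ from the case where $r_p(g)=0$ for all large $p$. Hence no algorithm approximates $C(g)$ within any factor, even in the limit.*

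The proof is in the appendix.

## 5. CONCLUSION AND PERSPECTIVES

Converging enclosures of the optimal roundoff constant exist in the multiplicative model, but they do not exist for IEEE arithmetic. They fail from both sides, already for the plain summation of positive monomials of degree at most two. The fractional parts of the constants of these sums are as general as their definition allows.

Our sums are large and artificial, and the results concern growing precision. They leave room for complete methods on restricted classes of programs, and they do not address a fixed format such as binary64. The proofs use floating-point inputs, ties to even, and separately rounded products. It remains to decide whether the same results hold for rounded real inputs, for directed rounding, or with fused multiply-add. Another question is whether the constants of positive quadratic sums can be approximated within some absolute factor.

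## APPENDIX: PROGRAMS WITH SUBTRACTION

*Proof of Theorem 4.7.* Take the bounded system used for optimality in Corollary 4.5, and add the constraint $2y_1\ge\nu$. It is solvable at infinitely many powers of two if and only if the machine prints infinitely often.

Treat $\nu$ as an unknown $y_0$. Rewrite the system, including its bounds, with equations $y_i+y_j=y_k$, $y_iy_j=y_k$ and $y_i=1$. The new unknowns are $O(\nu)$, so they are at most $N$ when $\nu^2=N$ and $p$ is large.

The expression $\theta:=((x_*+1)-1)-x_*$ is the zero polynomial. Its computed value is $0$ or $\pm\eta$, and it is $\eta$ for $x_*=1+3\eta$. The expression $s_i:=x_i-1$ is computed exactly and equals $y_i\eta$, for an arbitrary $y_i\in\{0,\dots,N\}$. To the three kinds of equations, associate the residuals
$$(s_i+s_j)-s_k,\qquad s_is_j-s_k\theta,\qquad s_i-\theta,$$
and add the residual $s_0s_0-\theta$.

All integers up to $2N$ belong to $\mathbb F_p$. So when $\hat\theta=\eta$, the computed residuals all vanish exactly when the equations hold and $y_0^2=N$. When $\hat\theta=-\eta$, the last residual is nonzero. In all cases, the computed residuals are multiples of $\eta^2$.

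Start with $w:=\theta^4$. For each residual $\rho$, replace $w$ by $(\rho+w)-\rho$. If $\hat\rho=0$, this preserves $\hat w$. Otherwise the neighbors of $\hat\rho$ in $\mathbb F_p$ are at distance at least $\eta^3/2$, so $\hat w$ is absorbed and replaced by $0$. At the end, $\hat w=\eta^4$ if $\hat\theta=\eta$ and all residuals vanish, and $\hat w=0$ otherwise.

For $k=3,2,1$, replace $w$ by
$$\bigl(2\theta^{k-1}+(\theta^k+w)\bigr)-\bigl(2\theta^{k-1}+\theta^k\bigr).$$
If $\hat w=0$, the computed result is $0$. Suppose that $\hat\theta=\eta$ and $\hat w\in\{\eta^{k+1},2\eta^{k+1}\}$. The second bracket is a tie and is rounded down, while the first is rounded up. The result is $2\eta^k$.

The final expression $g$ is the zero polynomial. For large $p$, we have $r_p(g)=2\eta=4\varepsilon$ if $p$ is odd and the system is solvable at $\nu=2^{(p-1)/2}$. Otherwise $r_p(g)=0$. This proves the hardness statement.

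Finally, suppose that an algorithm produced a sequence converging to a value within a factor of $C(g)$. Its limit would be positive exactly when $C(g)>0$. Positivity of the limit of a computable sequence is a $\Sigma^0_2$ condition, which contradicts $\Pi^0_2$-hardness. ∎
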